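# A Sturmian turnpike in an integer eigenvalue optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the Perron root of the tridiagonal matrix of the ribosome flow model when the budget must be spent in whole units, $c$ per transition on average. With a divisible budget, the optimal rates are known to be almost constant away from the ends of the chain. We prove that with whole units the turnpike is a Sturmian pattern. Outside two boundary layers of bounded length, the optimal allocation takes two adjacent values and follows a digital straight line, so the turnpike is quasi-periodic for irrational $c$. We solve the cyclic problem exactly, and show that its solution requires the rate to be a log-concave function of the number of units. The limiting production rate jumps at every rational budget $c>1$, by an explicit amount, and equals the sum of its jumps up to a constant.

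## I. Introduction

An optimization problem over a long horizon has a turnpike if its solutions follow a simple reference pattern for most of the horizon. Kaminer, Kriecherbauer, Grüne and Margaliot [1] found a turnpike in an eigenvalue optimization problem. They distribute a budget among the transition rates of the ribosome flow model (RFM) so as to maximize protein production, and prove that the optimal rates approach a constant exponentially fast away from the ends. Ref. [2] extends this to several transcripts that share a budget. These works, like the earlier [3], [4], allow arbitrary positive rates, and the structure of the optimum comes from the equality of all sensitivities.

We ask what becomes of the turnpike when the resource is indivisible. A gene designer, for instance, chooses between slow and fast synonymous codons and cannot interpolate between them. Sensitivities can then no longer be equalized. We show that a turnpike still exists, but is in general not constant. The hyperbolic fixed point behind the result of [1] is replaced by a circle homeomorphism, whose rotation number is the cost per transition.

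Sturmian words solve other extremal problems; see Hajek [5] and the survey [6]. Describing minimizers by rotation numbers is the basic idea of Aubry–Mather theory [7]. The closest matrix results that we know concern determinants. The arrangement of two given integers, each at least 2, that maximizes a semi-regular continuant is balanced [8], [9]; see [10] for cyclic continuants. In that setting the entries are prescribed, and no transfer matrix is elliptic. Here the objective is an eigenvalue, the values must be chosen as well as ordered, and the transfer matrix of a slow transition is elliptic. We are not aware of earlier work on this problem.

Section II formulates the problem, Section III presents the results, and Section IV proves them. Section V works out two examples, and Section VI lists open questions.

We write $\mathbb N=\{1,2,\dots\}$, and $\sigma(A)$ for the largest eigenvalue of a symmetric matrix $A$. The partial sums of a sequence $k$ are $S_i:=k_0+\dots+k_{i-1}$.

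## II. Eigenvalue optimization problem

For positive rates $\lambda_0,\dots,\lambda_n$, let $B(\lambda)$ be the symmetric tridiagonal matrix with quadratic form

$$v^\top B(\lambda)v=2\sum_i\lambda_i^{-1/2}v_iv_{i+1}. \tag{1}$$

We view it as a chain with vertices $0,\dots,n+1$, where edge $i$ joins $i$ and $i+1$. An edge that receives $j\in\mathbb N$ units has rate $g(j)>0$. Unless stated otherwise, $g$ is strictly increasing and strictly log-concave:

$$g(j)^2>g(j-1)g(j+1),\qquad j\ge2. \tag{2}$$

The basic example is $g(j)=j$. For a vector $k$, we apply $g$ entrywise.

**Problem 1.** Given a real $c\ge1$, minimize $\sigma(B(g(k)))$ over $k\in\mathbb N^{n+1}$ with $\sum_i k_i\le c(n+1)$.

We also consider the cyclic matrix that serves in [1] as the static counterpart of $B$. Let $C(\lambda)$ be the symmetric $N\times N$ matrix given by (1) with indices modulo $N$, where $N\geq 1$.

**Problem 2.** Given an integer $b\ge N$, minimize $\sigma(C(g(k)))$ over $k\in\mathbb N^N$ with $\sum_i k_i=b$.

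On both the chain and the ring we put $R(\lambda):=\sigma^{-2}$. The optimal value of $R$ in Problem 1 is denoted by $\bar R(n,c)$.

### A. Indivisible resources in the ribosome flow model

The RFM is the system

$$\dot x_i=\lambda_{i-1}x_{i-1}(1-x_i)-\lambda_ix_i(1-x_{i+1}),\qquad i=1,\dots,n,$$

with $x_0\equiv1$ and $x_{n+1}\equiv0$. Its steady-state production rate is $R(\lambda)$ [3], so Problem 1 asks for maximal production.

For $g(j)=j$ this is the problem of [1] with integer rates. Condition (2) also admits saturating responses such as $g(j)=j/(j+\kappa)$, $\kappa>0$. Furthermore, any two speeds can be written as $g(1)<g(2)$ with $g$ affine. Taking $1\le c<2$, Theorem 3 below thus also describes the best placement of prescribed numbers of slow and fast codons.

### B. Mechanical words

A *mechanical word* of slope $\alpha$ is a sequence

$$k_i=\lfloor(i+1)\alpha+\phi\rfloor-\lfloor i\alpha+\phi\rfloor. \tag{3}$$

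It is called *Sturmian* if $\alpha$ is irrational. We write $w(b,N)$ for the word $(k_0,\dots,k_{N-1})$ obtained with $\alpha=b/N$ and $\phi=0$.

A word is *balanced* if the sums of any two blocks of equal length differ by at most one. A finite word is balanced if and only if it is a block of a Sturmian word [11, Prop. 2.1.17].

## III. Main results

**Theorem 3.** Fix $c\ge1$, and let

$$m:=\lfloor c\rfloor,\qquad K:=\left\lceil\frac{2g(m)}{g(m+1)-g(m)}\right\rceil,\qquad c_n:=\frac{c(n+1)}{n+1-2K}.$$

Suppose that

$$n+1\ge\frac{2K(m+1)}{m+1-c}. \tag{4}$$

Then every optimal solution $k$ of Problem 1 has the following properties.

(a) $k_i\le m+1$ for all $i$, and $k_i\in\{m,m+1\}$ for $K\le i\le n-K$.

(b) There is $\rho\in[c,c_n]$ such that

$$|S_j-S_i-\rho(j-i)|\le1\quad\text{for all }K\le i\le j\le n+1-K. \tag{5}$$

(c) If $k$ is the lexicographically largest optimal solution, then $(k_K,\dots,k_{n-K})$ is balanced, and so has exactly the form (3).

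(d) The partial sums of any other optimal solution differ from those of $k$ by at most one. This applies in particular to the reversal of $k$.

For integer rates, $K=2\lfloor c\rfloor$. The ring has no boundary layers, and there the solution is explicit.

**Theorem 4.** The optimal solutions of Problem 2 are exactly the cyclic shifts of $w(b,N)$. Conversely, suppose that $g$ is strictly increasing but $g(j)^2<g(j-1)g(j+1)$ for some $j$. Then $w(jN-1,N)$ is not optimal for any sufficiently large $N$.

For a reduced fraction $r=p/q\ge1$, write $w(r):=w(p,q)$ and $C_r:=C(g(w(r)))$, and define the polynomial

$$t_r(s):=2+\det(s-C_r)\prod_{i=0}^{q-1}g(w_i(r))^{1/2}.$$

**Theorem 5.** The limit $R^*(c):=\lim_{n\to\infty}\bar R(n,c)$ exists for every $c\ge1$.

(a) $R^*$ is strictly increasing and right-continuous. Under (4),

$$R^*(c)<\bar R(n,c)\le R^*(c_n). \tag{6}$$

(b) Let $m\in\mathbb N$ and let $r\in(m,m+1]$ be rational. Then $R^*(r)=\sigma(C_r)^{-2}$. The left limit $R^*(r-)$ is strictly smaller. It equals $s^{-2}$, where $s$ is the largest real root of

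$$t_r(s)=\tau,\qquad \tau:=\sqrt{\frac{g(m+1)}{g(m)}}+\sqrt{\frac{g(m)}{g(m+1)}}. \tag{7}$$

(c) $R^*$ is continuous at every irrational, and

$$R^*(c)=\frac{g(1)}4+\sum_{r\in\mathbb Q\cap(1,c]}\big(R^*(r)-R^*(r-)\big).$$

Three comments help to interpret these results.

First, let $c$ be irrational and fix $d$. For large $n$, the interval $[c,c_n]$ contains no fraction with denominator at most $d$. Then (5) gives $|S_j-S_i-c(j-i)|<1$ for $j-i\le d$. Hence every block of $d$ entries in the bulk of any optimal solution is a block of a Sturmian word of slope exactly $c$. This is the quasi-periodic turnpike.

Second, let $c=p/q$ and take the solution in Theorem 3(c). By balance, the sums of its bulk blocks of length $q$ deviate from $p$ in one direction only. Group these blocks by starting index modulo $q$ and apply (5). It follows that at most $q(2Kc+1)$ of them have a sum other than $p$. The turnpike is thus $q$-periodic, with a number of defects bounded independently of $n$. A constant turnpike occurs only for integer $c$.

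Third, a divisible budget with $g(j)=j$ yields the limiting production rate $c/4$ [1]. With whole units, the marginal value of the budget is zero almost everywhere, and all growth occurs at rational budgets. Parts of this picture have precedents. Spectra of Schrödinger operators with mechanical potentials are continuous at irrational slopes and discontinuous at rational ones [12], [13]. Mode locking on a set of full measure is known for families of circle maps with one break point [14]. Our proof does not use these results.

## IV. Proofs

We first develop three tools that apply to both the chain and the ring.

Let $v$ be a positive Perron vector. Define the *densities* $e_i:=\lambda_i^{-1/2}v_{i+1}/(\sigma v_i)$, with $e_{n+1}:=0$ on the chain. The eigenvalue equation gives $1-e_{i+1}=\lambda_i^{-1/2}v_i/(\sigma v_{i+1})$. Thus every edge carries the same flow:

$$\lambda_ie_i(1-e_{i+1})=R(\lambda). \tag{8}$$

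On the chain $e_0=1$. All densities other than the two end values of the chain lie in $(0,1)$. On the ring,

$$\prod_ie_i=\prod_i(1-e_i). \tag{9}$$

Reversing the order of the rates reverses the densities and replaces each $e$ by $1-e$. We call this *reflection*.

The first lemma is a form of the classical chain sequence criterion of Wall and Wetzel.

**Lemma 6.** Suppose that $x_i\in[0,1]$ and $\lambda_ix_i(1-x_{i+1})\ge R'>0$ on every edge. Then $R(\lambda)\ge R'$. If $R(\lambda)=R'$, then all these inequalities are equalities and $x=e$.

*Proof.* On each edge,

$$2\sqrt{R'/\lambda_i}\,v_iv_{i+1}\le2\sqrt{x_i(1-x_{i+1})}\,v_iv_{i+1}\le x_iv_i^2+(1-x_{i+1})v_{i+1}^2.$$

Summing gives $\sqrt{R'}\,\sigma\le1$. Equality forces $x_iv_i^2=(1-x_{i+1})v_{i+1}^2=\sqrt{R'/\lambda_i}\,v_iv_{i+1}$ on every edge, so $x=e$. ∎

In particular, $R$ is strictly increasing in each rate. Every optimal solution of Problem 1 therefore uses $\lfloor c(n+1)\rfloor$ units.

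Define

$$\beta_j:=\frac{g(j)}{g(j)+g(j+1)},\qquad P_j:=g(j+1)\beta_j^2,\qquad Q_j:=g(j)(1-\beta_j)^2.$$

By (2), $\beta_j<\beta_{j+1}<1/2$. Also $P_j=g(j)\beta_j(1-\beta_j)$ and $Q_j=g(j+1)\beta_j(1-\beta_j)$. Hence

$$P_j<g(j)/4<Q_j<P_{j+1}. \tag{10}$$

Call $k$ *strict* if it is an optimal solution of Problem 2, or the lexicographically largest optimal solution of Problem 1. The next lemma replaces the equality of sensitivities.

**Lemma 7.** Let $k$ be optimal. If $k_{i-1}<k_i=l+1$, then $e_i\ge\beta_l$, and $e_i>\beta_l$ if $k$ is strict. If $l+1=k_{i-1}>k_i$, then $e_i\le1-\beta_l$.

*Proof.* Suppose that $j:=k_{i-1}\le l$, $k_i=l+1$ and $e_i\le\beta_l$. Put $\theta:=g(l)/g(l+1)$, so that $\beta_l=\theta/(1+\theta)$. Move one unit from edge $i$ to edge $i-1$. Let $x$ agree with $e$, except that $x_i:=e_i/\theta<1$.

The flow on edge $i$ is unchanged. By (2), the flow on edge $i-1$ is multiplied by

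$$\frac{g(j+1)}{g(j)}\cdot\frac{1-x_i}{1-e_i}\ge\frac{1-e_i/\theta}{\theta(1-e_i)}\ge1.$$

If $e_i<\beta_l$, the last inequality is strict, and Lemma 6 contradicts optimality.

If $e_i=\beta_l$, the new allocation is optimal, and by Lemma 6 its density vector is $x$. On the chain, it is lexicographically larger than $k$. On the ring, $x$ and $e$ cannot both satisfy (9), because they differ in exactly one entry. So $k$ is not strict.

The second assertion follows by reflection. ∎

A *run* is a maximal block of consecutive edges with the same value of $k$, called its height. A *peak* is a run with no higher neighbor. A *valley* is a run with a higher neighbor on each side. In Lemmas 8 and 9, an allocation on the ring is assumed to be nonconstant.

**Lemma 8.** Let $k$ be optimal, with value $R$. A peak of height $l+1\ge2$ implies $R\ge P_l$. A valley of height $j$ implies $R\le Q_j$.

*Proof.* By Lemma 7, or by $e_0=1$ and $e_{n+1}=0$, the peak starts at a density at least $\beta_l$ and ends at a density at most $1-\beta_l$. Let $i$ be its first edge with $e_{i+1}\le1-\beta_l$. Then $e_i\ge\beta_l$, and (8) gives $R\ge g(l+1)\beta_l^2$.

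Since $\beta_l\ge\beta_j$ for $l\ge j$, the valley starts at a density at most $1-\beta_j$ and ends at a density at least $\beta_j$. Its first edge with $e_{i+1}\ge\beta_j$ has $e_i\le1-\beta_j$. So $R\le g(j)(1-\beta_j)^2$. ∎

### A. Circle map formulation

Fix $m\in\mathbb N$, and put $\beta:=\beta_m$ and $I:=[\beta,1-\beta]$. Equation (8) reads $e_{i+1}=f_{k_i}(e_i)$, where

$$f_j(x):=1-\frac{R}{g(j)x}.$$

Let $R\in[P_m,Q_m]$. Equivalently, the number $\xi:=R/g(m)+R/g(m+1)$ lies in $I$. We have $f_{m+1}(x)=1-\xi\beta/x$ and $f_m(x)=1-\xi(1-\beta)/x$. These increasing maps exchange two pieces of $I$:

$$f_{m+1}([\beta,\xi])=[1-\xi,1-\beta],\qquad f_m([\xi,1-\beta])=[\beta,1-\xi]. \tag{11}$$

We will also use the following consequence of (8) and the arithmetic–geometric mean inequality, valid for any $R$:

$$e_i-e_{i+1}\ge2\sqrt{R/g(m)}-1\quad\text{if }k_i\le m. \tag{12}$$

**Lemma 9.** Let $k$ be optimal, with $g(m)/4\le R\le Q_m$. Then $k_i\le m+1$ for all $i$. If an edge before vertex $i$ has $m+1$ units, then $e_i\le1-\beta$. If an edge after vertex $i$ has $m+1$ units, then $e_i\ge\beta$, and $e_i>\beta$ if $k$ is strict.

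*Proof.* A highest run is a peak, and $R<P_{m+1}$. So Lemma 8 gives the first claim.

A run of height $m+1$ starts at a density at least $\beta$, and above $\beta$ if $k$ is strict. Since $f_{m+1}$ is strictly increasing and $f_{m+1}(\beta)=1-\xi\ge\beta$, this bound holds at all vertices of the run. By reflection, these densities are also at most $1-\beta$. Along all other edges the density does not increase, by (12). The remaining claims follow. ∎

Let $h(x):=(1-\beta-x)/(1-2\beta)$. This decreasing function maps $I$ onto $[0,1]$. Define

$$F_R(h(x)):=\min_{j\in\{m,m+1\}}\big\{j+h(f_j(x))\big\},\qquad x\in I.$$

The term with $j=m$ minus the term with $j=m+1$ equals $\xi/x-1$. By (11), $j$ therefore attains the minimum if and only if $f_j(x)\in I$. Also $F_R(1)=m+1+h(1-\xi)=F_R(0)+1$. So $F_R$ extends to an increasing homeomorphism of $\mathbb R$ with $F_R(y+1)=F_R(y)+1$. It is continuous and strictly increasing in $R$.

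An *$R$-trajectory* is a sequence with $k_i\in\{m,m+1\}$, $x_i\in I$ and $x_{i+1}=f_{k_i}(x_i)$. For such a sequence,

$$y_i:=S_i+h(x_i)\quad\text{satisfies}\quad y_{i+1}=F_R(y_i).$$

Conversely, by (11), every forward orbit of $F_R$ arises in this way, up to an integer translation, through either of two codings.

- The *lower coding* takes $k_i=m+1$ exactly when $x_i\le\xi$, and keeps $x_i\in(\beta,1-\beta]$.
- The *upper coding* takes $k_i=m+1$ exactly when $x_i<\xi$, and keeps $x_i\in[\beta,1-\beta)$.

We use the following standard facts [15, §11.1]. The rotation number $\rho(R):=\lim_{d\to\infty} F_R^d(y)/d$ exists and does not depend on $y$. It is continuous and nondecreasing in $R$. It equals $p/q$ if and only if $F_R^q(y)=y+p$ for some $y$. If $F_R^d(y)\ge y+p$ for some $y$ and some integer $p$, then $\rho(R)\ge p/d$, and likewise with both inequalities reversed.

**Lemma 10.** Consider an $R$-trajectory, and let $\rho=\rho(R)$.

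(i) $|S_j-S_i-\rho(j-i)|\le1$ for all $i\le j$.

(ii) If all $x_i>\beta$, then $k$ is balanced.

(iii) If the trajectory is $N$-periodic, with $b$ units per period, then $\rho=b/N$. If moreover all $x_i>\beta$, or all $x_i<1-\beta$, then a period of $k$ is a cyclic shift of $w(b,N)$.

*Proof.* Part (i) follows from $S_j-S_i-1\le y_j-y_i\le S_j-S_i+1$ and the last fact above.

For integers $p$ and $d\geq 1$, the sign of $y_{i+d}-y_i-p$ does not depend on $i$, because $F_R$ is increasing and commutes with integer translations. In (ii) we have $0\le h(x_i)<1$. Two blocks of length $d$, with sums at least $p+1$ and at most $p-1$, would then give opposite signs. This proves (ii).

In (iii), $y_{i+N}=y_i+b$, so $\rho=b/N$. If $\rho d$ is an integer, then the numbers $y_{i+d}-y_i-\rho d$ have a common sign and sum to zero over a period, so they vanish. Under the additional hypothesis, $|h(x_{i+d})-h(x_i)|<1$. Hence the inequality in (i) is always strict. Shift the indices so that the periodic sequence $S_i-\rho i$ is maximal at $i=0$. Then $\rho i-1<S_i\le\rho i$, that is, $S_i=\lfloor ib/N\rfloor$. ∎

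The constant trajectories $(k_i,x_i)\equiv(m,1/2)$ and $(k_i,x_i)\equiv(m+1,1-\beta)$ show that $\rho(g(m)/4)=m$ and $\rho(Q_m)=m+1$. For $c\in[m,m+1)$ we now *define*

$$R^*(c):=\max\{R\in[P_m,Q_m]:\rho(R)\le c\}. \tag{13}$$

We show below that this is the limit in Theorem 5. By the continuity and monotonicity of $\rho$,

$$\rho(R^*(c))=c,\qquad g(m)/4\le R^*(c)<Q_m,$$

and $R^*$ is right-continuous. Together with (10), this also shows that $R^*$ is strictly increasing on $[1,\infty)$.

### B. Proof of Theorem 3

Let $k$ be optimal, and write $\bar R=\bar R(n,c)$.

*Step 1: $\bar R>R^*(c)\ge g(m)/4$.* Take an $R^*(c)$-trajectory with $x_0=1-\beta$, so that $y_0=0$. Let $S$ be the number of units on its first $n+1$ edges. Then $y_{n+1}\ge y_0+S$, so $S\le c(n+1)$, and these edges form a feasible allocation. Lemma 6 gives the claim. The inequality is strict because $x_0\ne1$.

*Step 2: $\bar R\le Q_m$.* Otherwise, Lemma 8 excludes valleys of height at most $m$. The edges with $k_i\le m$ then form at most two blocks, one at each end. By (12), the density drops by more than $1-2\beta$ along each of these edges. Since

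$$\frac1{1-2\beta}=1+\frac{2g(m)}{g(m+1)-g(m)}\le K+1, \tag{14}$$

each block has at most $K$ edges. So $\sum_i k_i>(m+1)(n+1-2K)\ge c(n+1)$ by (4), a contradiction.

Lemma 9 therefore applies. In particular, all $k_i\le m+1$.

*Step 3: $e_i\in I$ for $K\le i\le n+1-K$.* If some edge before vertex $i$ has $m+1$ units, then $e_i\le1-\beta$ by Lemma 9. Otherwise, Step 1 gives $e_{l+1}<1-1/(4e_l)$ for all $l<i$. Induction from $e_0=1$, followed by (14), yields

$$e_i<\frac12+\frac1{2(i+1)}\le1-\beta.$$

In the same way, $e_i\ge\beta$ follows from Lemma 9 if some later edge has $m+1$ units, and from the reflected estimate otherwise. In both cases $e_i>\beta$ if $k$ is strict.

*Step 4: parts (a)–(c).* For $K\le i\le n-K$, equation (8) and Step 3 give

$$g(k_i)\ge\frac{\bar R}{(1-\beta)^2}>\frac{P_m}{(1-\beta)^2}=\frac{g(m)^2}{g(m+1)}.$$

By (2), this forces $k_i\ge m$, which proves (a). These edges and their densities thus form an $\bar R$-trajectory. Lemma 10 gives (c), and gives (5) with $\rho=\rho(\bar R)$. Step 1 implies $\rho\ge c$. Counting units,

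$$c(n+1)\ge\rho(n+1-2K)-1+2K,$$

so $\rho\le c_n$. This proves (b).

*Step 5: part (d).* Fix $R=\bar R$ and $b=\lfloor c(n+1)\rfloor$. For $1\le i\le n$, consider all ways to place $a$ units on $i$ edges such that the recursion $x_0=1$, $x_{l+1}=f_{k_l}(x_l)$ stays positive. Let $X_i(a)$ be the largest resulting $x_i$. It is defined on a half-line of integers. On their domains,

$$X_i=1-\bar R\,e^{-\varphi_i},\qquad \varphi_1=\ln g,\qquad \varphi_{i+1}(a)=\max_j\{\ln g(j)+\ln X_i(a-j)\}.$$

The sup-convolution of concave sequences is concave, and each $\varphi_i$ is strictly increasing. By induction, each $X_i$ is strictly concave.

Join a maximizer for $X_i(a)$ to the reflection of a maximizer for $X_{n+1-i}(b-a)$. If $X_i(a)+X_{n+1-i}(b-a)>1$, then the joined allocation has value greater than $\bar R$, by Lemma 6. Hence this sum is at most one.

For any optimal solution, $X_i(S_i)\ge e_i$ and $X_{n+1-i}(b-S_i)\ge1-e_i$. So $a=S_i$ maximizes the sum. A strictly concave sequence has either one maximizer or two adjacent ones. ∎

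### C. Proof of Theorem 4

Let $k$ be optimal. If it is constant, it equals $w(b,N)$. Otherwise let $m:=\min_i k_i$. There is a valley of height $m$, so $R\le Q_m$. Lemma 6 with $x\equiv1/2$ gives $R\ge g(m)/4$. By Lemma 9, all $k_i\in\{m,m+1\}$ and all $e_i\in(\beta,1-\beta]$. Lemma 10(iii) shows that $k$ is a cyclic shift of $w(b,N)$. All cyclic shifts have the same value, so all are optimal.

For the converse, write $j=m+1$, so that $g(m+1)^2<g(m)g(m+2)$. For $N\ge2$, the word $w(jN-1,N)$ has one entry $m$, and its other entries are $m+1$. Its value depends only on $g(m)$ and $g(m+1)$, which are the first two values of an affine sequence satisfying (2). By the first part, this value is at most $Q_m$.

Now take $k=(m,m+2,m,m+1,\dots,m+1)$, which has the same sum, and set $R=Q_m$. Then $f_m(1-\beta)=\beta$, and

$$f_{m+2}(\beta)=1-\frac{g(m+1)}{g(m+2)}(1-\beta)>1-\frac{g(m)}{g(m+1)}(1-\beta)=1-\beta.$$

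So for $x_0$ slightly below $1-\beta$, the recursion $x_{i+1}=f_{k_i}(x_i)$ gives $x_1,x_2>0$ and $x_3>\beta$. Under $f_{m+1}(x)=1-\beta(1-\beta)/x$, every point above $\beta$ converges to $1-\beta$. Thus $x_N>x_0$ for all large $N$. Replacing $x_N$ by $x_0$ closes the ring and strictly increases the flow on the last edge. By Lemma 6, $R(g(k))>Q_m$. ∎

### D. Proof of Theorem 5

Steps 1, 2 and 4 above, together with (13), give (6). Right-continuity then gives $\bar R(n,c)\to R^*(c)$. This proves (a).

*Values at rationals.* Let $r=p/q\in[m,m+1)$ and $R=\sigma(C_r)^{-2}$. The densities of $w(r)$ form a periodic $R$-trajectory. This is clear for $r=m$, and was shown in Section IV-C otherwise. So $\rho(R)=r$, and $R\le R^*(r)$.

Conversely, $F_{R^*(r)}$ has an orbit with $y_{i+q}=y_i+p$. Its lower coding is a cyclic shift of $w(r)$, so Lemma 6 gives $R\ge R^*(r)$. Thus, for every rational $r\geq1$,

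$$R^*(r)=s_r^{-2},\qquad s_r:=\sigma(C_r).$$

In particular, $R^*(1)=g(1)/4$. The polynomial $t_r-2$ has only real roots, and the largest is $s_r$. Hence $t_r$ is strictly increasing and convex on $[s_r,\infty)$.

*Transfer matrices.* Let

$$M_j(s):=\begin{bmatrix}s\sqrt{g(j)}&-\sqrt{g(j)}\\ 1/\sqrt{g(j)}&0\end{bmatrix},\qquad M_r:=M_{w_{q-1}(r)}\cdots M_{w_0(r)}.$$

These matrices have determinant one. The standard formula for the discriminant of a periodic Jacobi matrix [16, Ch. 7] states that $\operatorname{tr}M_r=t_r$. For $s=R^{-1/2}$,

$$M_j\begin{bmatrix}1\\ s(1-x)\end{bmatrix}=\sqrt{\frac{x}{1-f_j(x)}}\begin{bmatrix}1\\ s(1-f_j(x))\end{bmatrix}.$$

So a $q$-periodic $R$-trajectory whose word is a cyclic shift of $w(r)$ satisfies

$$t_r(R^{-1/2})=\mu+\mu^{-1},\qquad \mu:=\prod_{i=0}^{q-1}\sqrt{\frac{x_i}{1-x_i}}. \tag{15}$$

*Left limits.* Let $r=p/q\in(m,m+1]$. We have $F_R^q(0)<p$ at $R=g(m)/4$, and $F_R^q(0)=q(m+1)\ge p$ at $R=Q_m$. Choose $R_0$ between these values such that $F:=F_{R_0}$ satisfies $F^q(0)=p$. Then $\rho(R_0)=r$, and $F^i(0)$ is an integer only when $q$ divides $i$.

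Over one period, the densities in the lower and upper codings of this orbit differ only in $x_0$, which is $1-\beta$ and $\beta$, respectively. The corresponding numbers $\mu_1,\mu_2$ in (15) therefore satisfy $\mu_1/\mu_2=(1-\beta)/\beta\ne1$. Both words are cyclic shifts of $w(r)$ by Lemma 10(iii), so (15) forces $\mu_1\mu_2=1$. Consequently,

$$\mu_1^2=\frac{g(m+1)}{g(m)},\qquad t_r(R_0^{-1/2})=\tau>2.$$

By Lemma 6, $s_r^-:=R_0^{-1/2}\ge s_r$. Hence $s_r^->s_r$, and $s_r^-$ is the largest real root of (7).

It remains to show that $R^*(r-)=R_0$. The discrete set $O:=\{F^i(0)+l:i,l\in\mathbb Z\}$ is invariant under $F$. It contains all break points of $F$, since these lie in $\mathbb Z\cup F^{-1}(\mathbb Z)$. On each interval between consecutive points of $O$, the map $G:=F^q-p$ is therefore a Möbius map that fixes both endpoints. Its right derivative at $0$ is computed along the lower coding:

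$$\prod_if_{k_i}'(x_i)=\prod_i\frac{1-x_{i+1}}{x_i}=\mu_1^{-2}<1.$$

A Möbius map other than the identity has at most two fixed points, so $G(y)\le y$ on the interval starting at $0$. Every other interval is an image of this one under some $F^i+l$, which commutes with $G$. Hence $G(y)\le y$ on $\mathbb R$.

For $R<R_0$ we obtain $F_R^q(y)<y+p$ for all $y$, so $\rho(R)<r$. By (13), $R^*(r-)=R_0$. This proves (b).

*A uniform bound on traces.* Start from the pair $(m,m+1)$, and repeatedly replace one member of a pair $u=p'/q'<r=p/q$ by the mediant $z=(p'+p)/(q'+q)$. For every pair obtained, $w(z)$ is the concatenation $w(u)w(r)$. This is the standard factorization of Christoffel words [17]. Hence $M_z=M_rM_u$. We claim that

$$t_u^2+t_r^2+t_z^2-t_ut_rt_z=\tau^2. \tag{16}$$

This is the Fricke invariant, familiar from quasicrystal spectra [18]. For the first pair, it follows from $t_u=s\sqrt{g(m)}$, $t_r=s\sqrt{g(m+1)}$ and $t_z=t_ut_r-\tau$. By the Cayley–Hamilton theorem, passing to the next pair changes the triple of traces by replacing $t_r$ with $t_ut_z-t_r$, or $t_u$ with $t_rt_z-t_u$. Either change preserves (16).

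Delete vertex $0$ from $C_u$. The remaining matrix, possibly empty, is also a principal submatrix of $C_z$. By Cauchy interlacing, all eigenvalues of $C_u$ except the largest are at most $s_z$. Also $s_u>s_z$, since $R^*$ is strictly increasing. Thus $\det(s_z-C_u)\le0$, that is, $t_u(s_z)\le2$. At $s=s_z$ we have $t_z=2$, and (16) reads $(t_r-t_u)^2=\tau^2-4$. Therefore

$$t_r(s_z)\le2+\sqrt{\tau^2-4}. \tag{17}$$

*The jumps account for all growth.* Let $E$ be the set of $s>0$ such that $s^{-2}\in[g(m)/4,Q_m]$ and $\rho(s^{-2})$ is irrational. Take $s\in E$ and put $c=\rho(s^{-2})$. Among the pairs that enclose $c$, infinitely many satisfy $z<c<r$, with infinitely many distinct $r$. For these pairs, $s_r<s_r^-<s<s_z$. The convexity of $t_r$ and (17) give

$$\frac{s_r^--s_r}{s-s_r}\ge\frac{t_r(s_r^-)-2}{t_r(s)-2}\ge\frac{\tau-2}{\sqrt{\tau^2-4}}>0. \tag{18}$$

The intervals $(s_r,s_r^-)$ are pairwise disjoint, lie in a bounded set, and do not meet $E$. Their lengths tend to zero, so (18) implies $s_r\to s$. Thus $s$ is determined by $c$. In other words, $\rho^{-1}(c)$ is a single point, and $R^*$ is continuous at $c$.

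Inequality (18) also shows that $s$ is not a Lebesgue density point of $E$. Since $s\in E$ was arbitrary, $E$ has measure zero. This holds for every $m$, so the range of $R^*$ has measure zero. The jump intervals therefore fill $[R^*(1),R^*(c)]$ up to a null set, for every $c\geq 1$. This proves (c). ∎

## V. Numerical examples

In both examples $g(j)=j$ and $m=1$. Thus $I=[1/3,2/3]$, $K=2$, $Q_1=4/9$ and $\tau=3/\sqrt2$.

**Example 11.** Theorem 5(b) gives the following values. The last column is the limit for a divisible budget.

| $r$ | $w(r)$ | $t_r(s)$ | $R^*(r-)$ | $R^*(r)$ | $r/4$ |
|---|---|---|---|---|---|
| $4/3$ | $1,1,2$ | $\sqrt2(s^3-\frac52s)$ | $0.3009$ | $0.3048$ | $0.3333$ |
| $3/2$ | $1,2$ | $\sqrt2(s^2-\frac32)$ | $1/3$ | $0.3431$ | $0.3750$ |
| $5/3$ | $1,2,2$ | $2(s^3-2s)$ | $0.3772$ | $0.3820$ | $0.4167$ |
| $7/4$ | $1,2,2,2$ | $\sqrt8(s^4-\frac52s^2+\frac34)$ | $2/5$ | $0.4028$ | $0.4375$ |
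| $2$ | $2$ | $\sqrt2\,s$ | $4/9$ | $1/2$ | $0.5000$ |

By the last row, any fixed shortfall below $c=2$, however small, costs at least one ninth of the limiting production.

**Example 12.** This example shows that the tie-breaking rule in Theorem 3(c) is needed. Let $n+1=4l$ with $l\ge6$, and let the budget be $7l-2$ units. Then (4) holds. Consider

$$k=(1,\ast,2,2,\ast,2,2,\dots,\ast,1),$$

where each of the $l$ stars is either $(1,2)$ or $(2,1)$. For $R=2/5$, the first edge takes the density from $1$ to $3/5$. Either star takes $3/5$ to $2/5$, and $(2,2)$ takes it back. The last edge takes $2/5$ to $0$. By Lemma 6, each of these allocations has value at least $2/5$. Hence $2/5\le\bar R\le4/9$.

By Lemma 9, any optimal solution has $k_0=k_n=1$. Thus $e_1=1-\bar R$ and $e_n=\bar R$ lie in $I$. Together with Step 3, this shows that $R=\bar R$ solves

$$F_R^{\,n-1}\big(1+h(1-R)\big)-h(R)=7l-3.$$

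The left side is strictly increasing in $R$, and the allocations above show that $R=2/5$ is a solution. So $\bar R=2/5$, and all $2^l$ allocations are optimal. Consecutive stars $(2,1),(1,2),(2,1)$ produce the blocks $1,2,2,1$ and $2,2,2,2$, so some optimal solutions are not balanced.

## VI. Discussion

The turnpike of [1] survives when the budget is indivisible, but its form depends on the arithmetic of $c$. It is constant for integers, periodic for other rationals, and quasi-periodic for irrationals.

The results also have a control interpretation. Ref. [1] proposes steering $x_{i+1}=1-R/(u_ix_i)$ from $1$ to $0$ with minimal total control. Our proof shows that the bulk of an optimal integer allocation obeys a threshold feedback law for this system. It uses the faster rate when the density is below $\xi=R/g(m)+R/g(m+1)$, and the slower rate when the density is above $\xi$. The closed loop is a circle homeomorphism, and its rotation number is the average cost.

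Two questions remain open. We have not determined the smallest possible boundary layer, and we do not claim that $K$ is sharp. Also, Theorem 4 shows that three values can outperform two when $g$ is not log-concave. It would be interesting to find the turnpike in that case. The interval exchanges that arise for continuants over larger alphabets [9] are natural candidates.

## References

[1] A. Kaminer, T. Kriecherbauer, L. Grüne, and M. Margaliot, "A turnpike property in an eigenvalue optimization problem," arXiv:2601.13756, 2026.

[2] R. Massas, T. Kriecherbauer, L. Grüne, T. Tuller, and M. Margaliot, "A universal multi-turnpike principle for optimal allocation of translational resources," arXiv:2607.25043, 2026.

[3] G. Poker, Y. Zarai, M. Margaliot, and T. Tuller, "Maximizing protein translation rate in the nonhomogeneous ribosome flow model: A convex optimization approach," *J. R. Soc. Interface*, vol. 11, 20140713, 2014.

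[4] Y. Zarai and M. Margaliot, "On minimizing the maximal characteristic frequency of a linear chain," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[6] N. Sidorov, "Optimizing properties of balanced words," arXiv:1108.3639, 2011.

[7] S. Aubry and P. Y. Le Daeron, "The discrete Frenkel–Kontorova model and its extensions I," *Physica D*, vol. 8, 1983.

[8] G. Ramharter, "Extremal values of continuants," *Proc. Amer. Math. Soc.*, vol. 89, 1983.

[9] A. De Luca, M. Edson, and L. Q. Zamboni, "Extremal values of semi-regular continuants and codings of interval exchange transformations," arXiv:2105.00496, 2021.

[10] A. De Luca and L. Q. Zamboni, "On the extremal values of the cyclic continuants of Motzkin and Straus," arXiv:2108.11313, 2021.

[11] M. Lothaire, *Algebraic Combinatorics on Words*. Cambridge University Press, 2002.

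[12] J. Bellissard, B. Iochum, and D. Testard, "Continuity properties of the electronic spectrum of 1D quasicrystals," *Commun. Math. Phys.*, vol. 141, 1991.

[13] S. Beckus, J. Bellissard, and Y. Thomas, "Spectral regularity and defects for the Kohmoto model," arXiv:2410.17722, 2024.

[14] K. M. Khanin and E. B. Vul, "Circle homeomorphisms with weak discontinuities," *Adv. Soviet Math.*, vol. 3, 1991.

[15] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[16] G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*. American Mathematical Society, 2000.

[17] J. Berstel, A. Lauve, C. Reutenauer, and F. Saliola, *Combinatorics on Words: Christoffel Words and Repetitions in Words*. American Mathematical Society, 2009.

[18] M. Kohmoto, L. P. Kadanoff, and C. Tang, "Localization problem in one dimension: Mapping and escape," *Phys. Rev. Lett.*, vol. 50, 1983.
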